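# Clustering Low-Dimensional Data in Time $2^{O(n^{1-1/\delta})}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fomin, Golovach, Inamdar, Purohit and Saurabh solve $k$-Median and $k$-Means on $n$ points in time $O^*(1.89^n)$. We show that in every metric of doubling dimension $\delta\ge2$, both problems can be solved in time $2^{O(n^{1-1/\delta})}$ and polynomial space, for every $k$. The exponent $1-1/\delta$ is optimal already in $\mathbb R^\delta$, unless 3-SAT with $M$ clauses can be solved in time $2^{M^{1-\Omega(1)}}$.

We obtain the same bound for continuous Euclidean $k$-Median in $\mathbb R^\delta$, given an oracle for the cost of a single cluster. The bound holds for every power $z\ge1$ of the distance, whereas previous subexponential algorithms require $z\ge2$ and are slower. We also give $2^{n^{1-\Omega(1)}}$ time algorithms for continuous $k$-Means on doubling data in arbitrary ambient dimension, and for capacitated and balanced clustering of doubling data with polynomial spread.

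## 1 Introduction

We study exact algorithms for the following problem, where $z\ge1$ is fixed.

> **$(k,z)$-Clustering**
> *Input:* A metric space $(F,d)$, a set $X\subseteq F$ of $n$ points, and an integer $k$.
> *Task:* Partition $X$ into at most $k$ clusters and choose a center $c(C)\in F$ for each cluster $C$, minimizing $\sum_C\sum_{x\in C}d(x,c(C))^z$.

The cases $z=1$ and $z=2$ are $k$-Median and $k$-Means. The problem is *discrete* if $F=X$, and *continuous* if $F$ is a whole Euclidean space.

Agarwal and Procopiuc [1] solve Euclidean $k$-Center in $\mathbb R^\delta$ in time $n^{O(k^{1-1/\delta})}$, which is subexponential in $n$ for every $k$. Prompted by this result, Fomin et al. [9] asked how fast $k$-Median and $k$-Means can be solved, and gave an $O^*(1.89^n)$ time algorithm for the discrete problems. Their lower bounds assume the Exponential Time Hypothesis and the Set Cover Conjecture. Recent preprints refute both [7, 12, 16], by saving polylogarithmic factors in the exponent. We do not use those results. Our question is whether low dimension saves a *polynomial* factor in the exponent for $k$-Median, as it does for $k$-Center.

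In the plane, the discrete problems admit an $n^{O(\sqrt k)}$ time algorithm [8], which relies on planarity of the Voronoi diagram. For continuous $k$-Means in fixed dimension, Tan [15] obtained time $2^{o(n)}$. The closest work to ours is by Bai, Bjerde, Fomin, More and Xu [3]. They solve the continuous problem in $\mathbb R^\delta$ for $z\ge2$ in time $2^{O(n^{1-1/\delta}(\log n)^{2+2/\delta})}$, given a one-cluster oracle. To our knowledge, no $2^{n^{1-\Omega(1)}}$ time algorithm was known for discrete $k$-Median in $\mathbb R^3$, or for exact continuous $k$-Median in $\mathbb R^2$.

Our notion of dimension is defined in Section 2. It covers all $\delta$-dimensional normed spaces and all metrics of doubling dimension $\delta$. Throughout, $\delta\ge2$ is fixed, and all algorithms are deterministic and use polynomial space.

**Theorem 1.** *If $X$ has dimension $\delta$, then discrete $(k,z)$-Clustering can be solved in time $2^{O(n^{1-1/\delta})}$.*

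In the next two theorems, coordinates are rational and $L$ is the input length.

**Theorem 2.** *For every $z\ge1$, continuous $(k,z)$-Clustering in $\mathbb R^\delta$ can be solved in time $2^{O(n^{1-1/\delta})}L^{O(1)}$, given an oracle for the optimal cost of one cluster.*

The oracle's answers are only added and compared. For $k$-Means no oracle is needed. For $k$-Median one can replace it by convex programming [6], which gives relative error $\varepsilon$ at the price of a factor $(\log 1/\varepsilon)^{O(1)}$ in the running time.

**Theorem 3.** *If $X$ has dimension $\delta$ and lies in a Euclidean space of arbitrary dimension, then continuous $k$-Means can be solved in time $2^{O(n^{1-1/(2\delta+2)})}L^{O(1)}$.*

Our method also handles constraints under which points need not join their nearest center. The *spread* $\Delta$ of $X$ is the ratio of its largest to its smallest nonzero distance.

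**Theorem 4.** *Let $X\subseteq F$ have dimension $\delta$, let $|F|=m$, and put $W=n^{1-1/\delta}+\sqrt{n\log(2\Delta)}\log n$. Given a multiset of cluster sizes, a cheapest clustering with exactly these sizes can be found in time $2^{O(W(\log m+\log^2n))}$. The same holds if every center must belong to its own cluster.*

The condition $X\subseteq F$ matters. With an unrelated set of $m$ candidate centers in $\mathbb R^3$, time $2^{(n+m)^{1-\Omega(1)}}$ would give time $2^{M^{1-\Omega(1)}}$ for 3-SAT [3, Appendix B].

**The idea.** We split the instance by a random sphere. Exchange arguments show that clusters of similar size and radius cannot pile up in one place, so few clusters come near the sphere. These exchanges open centers only at input points, and one of them preserves all cluster sizes.

For the continuous problem we must also find out which points are served across the sphere. Bai et al. describe each cluster separately, using the fact that a cluster with many points close to its Voronoi boundary could drop them and move its center profitably. This fails for $k$-Median, where a center can be pinned at an input point.

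We instead enclose each relevant cluster $C$ in a *hull* of $|C|^{O(1)}$ points, which costs $O(\log|C|)$ amortized bits. We then determine all assignments together, from the signs of a system of linear forms in the unknown centers. The hulls make this system sparse, so it has only $2^{O(n^{1-1/\delta})}$ sign patterns.

**Borrowed ingredients.** Three ideas appear in [3]: bounding overlap by merging two clusters and reopening a center among far points, charging separator clusters by their description length, and the boundary argument just mentioned, which we reuse in Lemma 14. Their overlap bound uses volumes of Euclidean cones, which Lemma 6 replaces. The random sphere follows [10, 14]. Removing a logarithm by counting points close to the separator follows [4], and enumerating Voronoi partitions by sign patterns goes back to [11].

We do not settle whether continuous $k$-Means can be solved in time $(2-\varepsilon)^n$ with no assumption on dimension [2]. We also prove no matching lower bound for Theorem 3, or for Theorem 2 with $z=1$.

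## 2 Preliminaries

Logarithms are binary, and $B(o,u)$ is the closed ball of radius $u$ around $o$. We say that $X$ has *dimension $\delta$*, with constant $\lambda\ge1$, if for every $0<\varepsilon\le1$ each subset of $X$ of diameter at most $D$ can be partitioned into at most $\lambda\varepsilon^{-\delta}$ *cells* of diameter at most $\varepsilon D$. If every ball can be covered by $2^\delta$ balls of half its radius, this holds with $\lambda=4^\delta$.

Hidden constants depend only on $\delta,\lambda,z$. In Theorems 1 and 4, arithmetic and comparisons on distances and their $z$-th powers have unit cost.

Let $C$ be a cluster.

- Its *radius* is $r(C)=\max_{x\in C}d(x,c(C))$.
- Its *far point* is a fixed member attaining this maximum.
- Its *anchor* $a(C)$ is a fixed member closest to $c(C)$.
- For $s\in\{2,4,8,\dots\}$, it is an *$s$-cluster* if $s\le|C|<2s$. Sums over $s$ range over these values.

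A clustering is *optimal* if no clustering with at most as many clusters is cheaper. It is *size-optimal* if no clustering with the same multiset of sizes is cheaper. An optimal clustering is size-optimal and assigns each point to a nearest center. Both properties pass to any subfamily of the clusters, viewed as a clustering of its union.

In a size-optimal clustering, $\rho=\max_{x\in C}d(a(C),x)$ satisfies
$$\rho/2\le r(C)\le2\rho. \tag{1}$$
The first inequality is the triangle inequality. If the second failed, the anchor, and hence every member, would be farther than $\rho$ from the center. Moving the center to the anchor would then lower the cost.

Put $\theta=1/(2\lambda8^\delta)$.

**Lemma 5.** *Let $Y\subseteq X$ carry nonnegative weights of total $N$, each smaller than $\theta N$. There are $o\in Y$ and a distance $R>0$ between two points of $Y$ such that, for all $u\in[R,2R]$, the weight of $B(o,u)$ lies in $[\theta N,N/2]$.*

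*Proof.* Let $B(o,R)$ be a smallest ball centered in $Y$ with weight at least $\theta N$. Then $R>0$. Partition $Y\cap B(o,2R)$ into at most $\lambda8^\delta$ cells of diameter at most $R/2$. By minimality of $R$, each cell has weight below $\theta N$. ∎

## 3 Proof of Theorem 1

We first bound the overlap of clusters. We then show that the clusters near a suitable sphere can be named with $O(n^{1-1/\delta})$ bits in total, and finally give the recursion.

Let $\gamma=(\delta+z)/(\delta+2z)<1$. Write $\kappa(s)=s^\gamma$ when the clustering under discussion is optimal, and $\kappa(s)=s$ when it is only size-optimal.

**Overlap of clusters.**

**Lemma 6.** *In a size-optimal or optimal clustering, consider $p$ distinct $s$-clusters, each of radius at least $t>0$, whose union has diameter at most $30t$. Then $p=O(\kappa(s))$.*

*Proof.* Let $0<\varepsilon\le1/6$. Partition the union into $J=O(\varepsilon^{-\delta})$ cells of diameter at most $\varepsilon t/2$. Call one of the $p$ clusters $C$ *loose* if its cost exceeds $|C|(\varepsilon t)^z$, and *tight* otherwise.

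Suppose the loose clusters have $M$ points in total. We regroup these points into clusters of the same sizes. While some cell has at least $2s$ unused points, we build the next cluster inside it. We group the remaining points, fewer than $2sJ$, arbitrarily. Each new cluster is centered at one of its members. Size-optimality gives
$$M(\varepsilon t)^z\le M(\varepsilon t/2)^z+2sJ(30t)^z.$$
Hence the number of loose clusters is at most $M/s=O(\varepsilon^{-\delta-z})$.

The anchor of a tight cluster is within $\varepsilon t$ of its center. So tight clusters with anchors in the same cell have centers within $3\varepsilon t$ of each other. Suppose we send each point of a tight cluster $C_0$ to the center of some tight cluster with the same anchor cell. By Minkowski's inequality, these points then cost at most
$$|C_0|(4\varepsilon t)^z. \tag{2}$$

*The size-optimal case.* Take $\varepsilon=1/6$. If more than $2sJ^2$ clusters are tight, then more than $2s$ of them share both the cell of their anchor and the cell of their far point. Let $C_0$ be one of these, put $\sigma=|C_0|$, and let $C_1,\dots,C_\sigma$ be others.

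Form a new cluster from the far points of $C_1,\dots,C_\sigma$, centered at one of them. Fill the $\sigma$ vacancies with the points of $C_0$. All sizes are preserved. The moved points used to cost at least $\sigma t^z$. By (2), they now cost at most $\sigma(t/12)^z+\sigma(2t/3)^z<\sigma t^z$. This contradiction gives $p=O(s)$.

*The optimal case.* Take $\varepsilon=Kp^{-1/(\delta+z)}$ for a large constant $K$. If $\varepsilon>1/6$, then $p=O(1)$. Otherwise, $J$ and the number of loose clusters are both at most $p/3$. Thus two tight clusters $C_0,C_1$ share an anchor cell. By (2), merging $C_0$ into $C_1$ adds at most $2s(4\varepsilon t)^z$ to the cost.

A constant fraction of the far points of the $p-1$ clusters other than $C_0$ lie in one set of diameter at most $t/2$. Making them a new cluster, centered at one of them, saves at least $t^z/2$ per point. Therefore $p-1=O(s\varepsilon^z)=O(sp^{-z/(\delta+z)})$, which gives $p=O(s^\gamma)$. ∎

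A cluster $C$ *reaches* a point $o$ if $|C|\ge2$ and $d(o,c(C))\le6r(C)$.

**Lemma 7.** *Consider a clustering of at most $N$ points of $X$, and a point $o$.*

1. *If it is optimal, then $O(s^\gamma\log s)$ of its $s$-clusters reach $o$, and $O(N^{\gamma/(1+\gamma)}\log N)$ clusters do so in total.*
2. *If it is size-optimal, then $O(\sqrt{N\log(2\Delta)})$ clusters reach $o$.*

*Proof.* A cluster reaching $o$ lies in $B(o,7r(C))$. By Lemma 6, only $O(\kappa(s))$ such $s$-clusters have radius in any given range $[t,2t)$. It remains to count the ranges.

In the size-optimal case, (1) leaves $O(\log(2\Delta))$ ranges.

In the optimal case, let $C_0,C_1$ be the two $s$-clusters of smallest radii $r_0\le r_1$ that reach $o$. Merging $C_0$ into $C_1$ costs at most $2s(13r_1)^z$. Making the far point of a third such cluster $C$ a singleton saves $r(C)^z$. Hence $r_1\le r(C)\le26sr_1$, and all these clusters except $C_0$ fall into $O(\log s)$ ranges.

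There are at most $N/s$ $s$-clusters. Summing the minimum of the two bounds over $s$ gives the totals. ∎

**A random sphere.** Fix $Y\subseteq X$ with $|Y|=N\ge2$, a size-optimal or optimal clustering of a subset of $Y$, a point $o\in Y$, and $R>0$. Choose $u$ uniformly from $[R,2R]$, and put $Q=Y\cap B(o,u)$.

A cluster is *cut* if it meets both $Q$ and $Y\setminus Q$. It is *near* if $|C|\ge2$ and
$$|d(o,c(C))-u|\le4r(C).$$
Every cut cluster is near. An $s$-cluster has *type* $(s,i)$, where $i\in\mathbb Z$, if $2^{-i}R\le r(C)<2^{1-i}R$. Near clusters with $i\le0$ reach $o$, so Lemma 7 bounds their number. For the others, define
$$h_s=\kappa(s)^{1/\delta}(N/s)^{1-1/\delta},\qquad i_s=\frac1\delta\log\frac{N}{s\kappa(s)}.$$

**Lemma 8.** *For $i\ge1$, the expected number of near clusters of type $(s,i)$ is $O(h_s2^{-|i-i_s|})$.*

*Proof.* Such a cluster is near with probability at most $16\cdot2^{-i}$, and it can be near only if it lies in $B(o,7R)$. Partition $Y\cap B(o,7R)$ into $O(2^{i\delta})$ cells of diameter at most $t=2^{-i}R$. The clusters of type $(s,i)$ meeting one cell have a union of diameter at most $9t$. By Lemma 6 there are $O(\kappa(s))$ of them. The expectation is therefore
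$$O\big(2^{-i}\min\{N/s,\ \kappa(s)2^{i\delta}\}\big).$$
The two resulting bounds equal $h_s2^{i_s-i}$ and $h_s2^{(\delta-1)(i-i_s)}$. The claim follows because $\delta\ge2$. ∎

**Naming the near clusters.** The *tag* of a cluster $C$ of type $(s,i)$ is $(s,i,a(C))$. Put $w=N^{1-1/\delta}$.

**Lemma 9.** *Given $Y,o,R$, one can enumerate $2^{O(w)}$ pairs $(Q,T)$, with polynomial delay and space, such that the following hold.*

1. *Each $T$ is a set of tags with $\sum_{(s,i,a)\in T}\log s=O(w)$.*
2. *For every optimal clustering of a subset of $Y$, there is $u\in[R,2R]$ for which $Y\cap B(o,u)$ and the set of tags of the near clusters form a listed pair.*

*Proof.* Sort $Y$ by distance from $o$, and try every prefix $Q$. Let $\mathrm{off}(a)$ be the absolute difference between $|Q|$ and the position of $a$. Put $i_0=\lfloor(\log N)/\delta\rfloor$. Give a tag with $i\ge1$ the weight
$$\omega(s,i,a)=\lceil2\log(2+\mathrm{off}(a)/w)\rceil+|i-i_0|+\log s.$$
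For $i\le0$, allow only tags for which $2^{-i}R$ is within a factor $4$ of $d(a,y)$ for some $y\in Y$. By (1), no true tag is lost. There are $O(N^2\log N)$ such tags, and we give each the weight $\lceil3\log N\rceil$.

Summing over all tags gives $\sum2^{-\omega}=O(w)$. For a constant $K$, the number of tag sets of weight at most $Kw$ is thus at most
$$2^{Kw}\prod(1+2^{-\omega})=2^{O(w)}.$$
We list these sets by backtracking. Since $\omega\ge\log s$, property 1 holds.

For property 2, call $u$ *crowded* if, for some $h>0$, more than $20Nh/R$ points $y\in Y$ satisfy $|d(o,y)-u|\le h$. By Vitali's covering lemma, there are disjoint such intervals $[u-h,u+h]$ whose fivefold enlargements cover all crowded values. Their half-lengths sum to at most $R/20$. Hence $u$ is crowded with probability at most $1/2$. We condition on $u$ not being crowded, which at most doubles the expectations in Lemma 8.

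A near cluster of type $(s,i)$ with $i\ge1$ has $|d(o,a(C))-u|\le5r(C)$. Consequently $\mathrm{off}(a(C))\le200N2^{-i}$. Since $|i_0-i_s|\le1+\log s$, its tag has weight $O(|i-i_s|+\log s)$. Moreover, $h_s=ws^{-\eta}$ with $\eta=1-(1+\gamma)/\delta>0$. The expected total weight of these tags is therefore
$$O\Big(\sum_s\sum_i ws^{-\eta}\,2^{-|i-i_s|}\,(|i-i_s|+\log s)\Big)=O(w).$$
By Lemma 7, near clusters with $i\le0$ contribute $O(N^{\gamma/(1+\gamma)}\log^2N)$. This is $O(w)$ because $\gamma<1$. So some $u$ gives total weight at most $Kw$. ∎

**Algorithm.** A call receives a set $Y\subseteq X$, a set $S$ of open centers, and a budget $j$. It returns at most $j$ further centers from $Y$. The first call is $(X,\emptyset,k)$. If $N=|Y|\le1/\theta$, we use brute force.

Otherwise, we try every $o\in Y$, every positive distance $R$ in $Y$, and every pair $(Q,T)$ from Lemma 9 with $\theta N\le|Q|\le N/2$. Let $Z$ be the set of anchors in $T$. For every split $j=|Z|+j_1+j_2$, we recurse on $(Q,S\cup Z,j_1)$ and $(Y\setminus Q,S\cup Z,j_2)$, and combine the two answers with $Z$. We return the combination that, together with $S$, serves $Y$ most cheaply.

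**Correctness.** Fix an optimal clustering with distinct centers. Since $F=X$, each center is the anchor of its cluster. Call $(Y,S,j)$ *good* if exactly $j$ clusters meet $Y$ and have their center outside $S$, and all these clusters are contained in $Y$. The first call is good.

We claim that a good call serves $Y$ at no greater cost than the fixed optimum does. This is clear in the base case. Otherwise, apply Lemma 5 with unit weights, and then apply Lemma 9 to the $j$ clusters. For the resulting guess, $Z$ consists of the centers of the near clusters. Each remaining cluster lies entirely in $Q$ or entirely in $Y\setminus Q$. Both recursive calls are therefore good for suitable $j_1,j_2$, and the claim follows by induction.

**Running time.** A call on $N$ points makes $2^{O(N^{1-1/\delta})}n^{O(1)}$ calls on at most $(1-\theta)N$ points each. The depth is $O(\log n)$, and the exponents form a geometric series. The total time is $2^{O(n^{1-1/\delta})}$ and the space is polynomial. This proves Theorem 1. ∎

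## 4 A $2^{O(n^{1-1/\delta})}$ time Algorithm for Continuous $k$-Median

We prove Theorem 2. Centers can no longer be guessed, so we split the input into unions of whole clusters.

Fix an optimal clustering of a set $Y\subseteq X$ of $N\ge2$ points. Number its centers. We may assume that every point joins the first of its nearest centers. Write $\ell(y)$ for the distance from $y$ to a nearest center, and note that $\ell$ is $1$-Lipschitz. For $Q=Y\cap B(o,u)$, let $U$ be the union of the clusters whose anchors lie in $Q$.

**Observation 10.** *Among $N^{O(1)}$ pairs $(o,R)$ computable from $Y$, there is one such that, for every $u\in[R,2R]$, either $U$ is a single cluster with $|U|\ge\theta N$, or $\theta N\le|U|\le N/2$.*

*Proof.* If some cluster has at least $\theta N$ points, let $o$ be its anchor and let $R$ be a quarter of the smallest nonzero distance in $Y$. Otherwise, put weight $|C|$ on each anchor $a(C)$ and apply Lemma 5. ∎

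Our goal is to list a small family containing such a set $U$. Define the *halo* of a cluster $C$ by
$$H(C)=\{y\in Y:\ d(x,y)\le\tfrac23\ell(x)\text{ for some }x\in C\}.$$

**Lemma 11.** *Let $C$ have center $c$, radius $r$ and size $\sigma\ge2$, and put $K_0=z2^z$. Then:*

1. *$d(y,c)\ge r/(K_0\sigma)$ for every $y\in Y\setminus C$;*
2. *$|H(C)|=\sigma^{O(1)}$.*

*Proof.* For the first part, let $c'$ be the center serving $y$, and put $g=d(c,c')$. Then $g\le2d(y,c)$, so we may assume $g\le r$. Send all points of $C$ except the far point to $c'$, and move $c$ to the far point. Optimality gives $r^z\le\sigma z(2r)^{z-1}g$, which proves the claim.

For the second part, let $y\in H(C)\setminus C$, as witnessed by $x\in C$. Then $d(y,c)\le\frac53\ell(x)\le2r$, and
$$\ell(y)\ge\ell(x)/3\ge d(y,c)/5\ge\tau:=r/(5K_0\sigma).$$
The center serving $y$ is within $4r$ of $c$. Merging $C$ into the cluster of that center costs at most $\sigma(5r)^z$.

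Partition $H(C)\setminus C$ into $O(\sigma^\delta)$ cells of diameter at most $\tau/2$. Making a cell with $q$ points a new cluster saves at least $q\tau^z/2$. Hence every cell has $O(\sigma^{z+1})$ points. ∎

**Lemma 12.** *From $Y$, $R$ and the tag $(s,i,a)$ of a cluster $C$, one can compute $O(\log s)$ subsets of $Y$, called tiles, that cover $C$ and have the following property. For every tile $P$ and every $x\in P\cap C$, either $P\subseteq C$ or $P\subseteq B(x,\ell(x)/4)$.*

*Proof.* Put $D=2^{2-i}R$, so that $2r(C)<D\le4r(C)$. Let $t_0=D/(K_1s)$, where $K_1\ge72K_0$ is a fixed power of two.

For $t=t_0,2t_0,\dots,D/2$, partition $\{y\in Y:t\le d(a,y)<2t\}$ into $O(1)$ tiles of diameter at most $t/8$. This can be done by repeatedly removing a ball of radius $t/16$ around an uncovered point. Since $a$ is the anchor, every $x\in C$ satisfies $d(a,x)\le2\ell(x)$. A point $x\in C$ in one of these tiles thus has $\ell(x)\ge t/2$, as required.

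The last tile is $P_0=\{y\in Y:d(a,y)<t_0\}$. If $\ell(a)\ge8t_0$, then every $x\in C$ has $\ell(x)\ge8t_0$, and the second alternative holds. Otherwise, $P_0$ lies within distance $9t_0<r(C)/(K_0|C|)$ of the center, and Lemma 11 gives $P_0\subseteq C$. ∎

**Lemma 13.** *One can enumerate a family of subsets of $Y$, in time $2^{O(N^{1-1/\delta})}L^{O(1)}$ and polynomial space, that contains a set $U$ as in Observation 10.*

*Proof.* Guess $(o,R)$ from Observation 10 and $(Q,T)$ from Lemma 9. For each near cluster $C$, also guess:

- whether $C\subseteq U$;
- which of its tiles meet $C$, their union being the *hull* $C^+$;
- which of its tiles meet $C\cap(U\triangle Q)$, these tiles being *marked*.

This takes $O(\sum_T\log s)=O(w)$ bits. Let $Y'$ be the union of all marked tiles. Every point of $U\triangle Q$ belongs to a cut cluster, and so lies in $Y'$. Thus $U$ agrees with $Q$ outside $Y'$.

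*Every point of $Y'$ belongs to a near cluster.* Let $y$ lie in a marked tile of $C$, and let $x\in C\cap(U\triangle Q)$ lie in the same tile. If $y\in C$, we are done. Otherwise $0<d(x,y)\le\ell(x)/4$, so $\ell(y)\ge\frac34\ell(x)>0$. In particular, the cluster $C'$ of $y$ is not a singleton.

The points $x$ and $a(C)$ lie on opposite sides of the sphere. Therefore $|d(o,x)-u|\le d(x,a(C))\le2\ell(x)$. It follows that
$$|d(o,c(C'))-u|\le\tfrac94\ell(x)+\ell(y)\le4\ell(y)\le4r(C').$$

*Each hull meets few others.* Let $y\in C^+\cap C'^+$. There are $x\in C$ and $x'\in C'$ with $d(x,y)\le\ell(x)/4$ and $d(x',y)\le\ell(x')/4$. Here we take $x=y$ if $y\in C$, and $x'=y$ if $y\in C'$. Then
$$\ell(x')\le\tfrac43\ell(y)\le\tfrac53\ell(x),$$
and hence $d(x,x')\le\frac23\ell(x)$. Thus both $y$ and $x'$ lie in $H(C)$. By Lemma 11, a fixed $C$ admits at most $|H(C)|^2=|C|^{O(1)}$ such pairs $(y,C')$.

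*Recovering the assignment.* For each near cluster introduce $\delta+1$ variables $(v_C,b_C)$, and put $f_C(y)=\langle v_C,y\rangle+b_C$. Consider the linear forms
$$f_C(y)-f_{C'}(y),\qquad C\ne C',\quad y\in C^+\cap C'^+. \tag{3}$$
If $C$ has the $j$-th center, substitute $v_C=-2c(C)$ and $b_C=\|c(C)\|^2+j\xi$. For sufficiently small $\xi>0$, no form vanishes. Moreover, the cluster containing $y\in Y'$ minimizes $f_C(y)$ among the near clusters with $y\in C^+$. So the signs of the forms (3) determine $U\cap Y'$.

We now count strict sign vectors. By Pajor's form of the Sauer–Shelah lemma [13], a family of sign vectors has at most as many members as there are coordinate sets on which it realizes all patterns. Linearly dependent forms cannot realize all patterns. It therefore suffices to count linearly independent sets of forms.

The coefficient matrix of an independent set has a nonsingular square submatrix using all its rows. Hence its forms can be matched to distinct variables occurring in them. The number of independent sets is consequently at most
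$$\prod_{\text{variables }v}\big(1+\#\{\text{forms containing }v\}\big)\le\prod_{C\text{ near}}|C|^{O(1)}=2^{O(w)}.$$
We enumerate the sign vectors by backtracking, testing feasibility with linear programming. This has polynomial delay. We abandon a guess if it produces more vectors than the bound allows. Each vector yields one candidate for $U$. ∎

**Algorithm.** To solve $(Y,j)$, use brute force and the oracle if $j=1$ or $N\le1/\theta$. Otherwise, for each listed set $U$ with $|U|\ge\theta N$, try both of the following.

1. Make $U$ one cluster, and solve $(Y\setminus U,j-1)$ recursively.
2. If $|U|\le N/2$, solve $(U,j_1)$ and $(Y\setminus U,j-j_1)$ recursively for all $1\le j_1<j$.

Return the cheapest result. Every result is feasible, and by Lemma 13 and induction one of them is optimal.

**Running time.** Each recursive call has at most $(1-\theta)N$ points, so the analysis of Section 3 applies. This proves Theorem 2. ∎

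## 5 Continuous $k$-Means in Arbitrary Ambient Dimension

We prove Theorem 3. The recursion of Section 4, Observation 10 and Lemma 11 remain valid. However, a center now has too many coordinates for Lemma 13, so we need another way to list $U$.

A *data ball* is a set $Y\cap B(x,\rho)$ with $x\in Y$. There are at most $N^2$ of them. Put $\beta=\delta/(\delta+1)$.

**Lemma 14.** *For $z=2$, every cluster $C$ of size $\sigma\ge2$ in an optimal continuous clustering of $Y$ is a union of $O(\sigma^\beta\log\sigma)$ data balls.*

*Proof.* Assume $C\ne Y$, and translate the center of $C$, which is its mean, to the origin. For $x\in C$, put $b(x)=d(x,Y\setminus C)$. The set $B_x=\{y\in Y:d(x,y)<b(x)\}$ is a data ball contained in $C$.

Let $t_0=r(C)/(3K_0\sigma)$. By Lemma 11, all members of norm below $t_0$ are covered by the ball $B_x$ of any one of them. The other members lie in $O(\log\sigma)$ annuli $t\le\|x\|<2t$. Fix one annulus, put $\varepsilon=\sigma^{-1/(\delta+1)}$, and call a member $x$ in it *exposed* if $b(x)\le\varepsilon t$.

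Partition the unexposed members into $O(\varepsilon^{-\delta})=O(\sigma^\beta)$ cells of diameter at most $\varepsilon t$. Each cell is covered by $B_x$ for any of its points $x$.

Now let $x$ be exposed, let $y$ be its nearest point outside $C$, and let $c'$ be the center serving $y$. Since $\|y-c'\|\le\|y\|$, we have $\|x-c'\|\le\|x\|+2\varepsilon t$. Sending $x$ to $c'$ therefore adds at most $12\varepsilon t^2$ to the cost.

Partition the exposed members into $O(1)$ cells of diameter at most $t/2$. A cell $A$ with $q\ge1$ points satisfies $\|\sum_{x\in A}x\|\ge qt/2$. In particular, $A\ne C$. Send the points of $A$ away and move the center to the mean of $C\setminus A$. Moving the center saves
$$\frac{\|\sum_{x\in A}x\|^2}{\sigma-q}\ge\frac{q^2t^2}{4\sigma}.$$
Optimality gives $q\le48\varepsilon\sigma=48\sigma^\beta$. We cover each exposed member by its own ball. ∎

The set $U$ is obtained from $Q$ by adding some cut clusters and removing the others. By Lemma 14, it is described by $Q$ together with $O(\log N)\sum_{C\text{ near}}|C|^\beta$ data balls.

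Put $s_0=N^{1/(1+\gamma)}$. Clusters with more than $s_0$ points contribute at most $Ns_0^{\beta-1}$ to the sum. For $s\le s_0$, Lemmas 7 and 8 bound the expected contribution of the $s$-clusters by $O((h_s+s^\gamma\log s)s^\beta)$. This expression increases with $s$, and $h_{s_0}=s_0^\gamma=N/s_0$. Hence, for some $u$,
$$O\big(N^{1-\frac1{(1+\gamma)(\delta+1)}}\log^3N\big)$$
balls suffice. Since $\gamma<1$, there are $2^{O(N^{1-1/(2\delta+2)})}$ such descriptions. Using them in the recursion of Section 4 proves Theorem 3. ∎

## 6 Clustering with Prescribed Sizes

We prove Theorem 4. Fix a cheapest clustering with the prescribed sizes, and write $W(N)=N^{1-1/\delta}+\sqrt{N\log(2\Delta)}\log N$.

Now $h_s=N^{1-1/\delta}s^{2/\delta-1}$. Thus $\sum_sh_s$ is $O(N^{1-1/\delta})$ for $\delta>2$, and $O(\sqrt N\log N)$ for $\delta=2$. By Lemmas 5, 7 and 8, every set $Y\subseteq X$ of $N>1/\theta$ points has a data ball $Q$ with $\theta N\le|Q|\le N/2$ that cuts $O(W(N))$ of the clusters contained in $Y$.

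**Algorithm.** A call receives a set $Y$, a list $A$ of centers with integer quotas, and a multiset $\Sigma$ of sizes. It must give each listed center exactly its quota of points from $Y$, and group the other points into clusters with sizes $\Sigma$. Initially $Y=X$, the list is empty, and $\Sigma$ is the prescribed multiset.

If $N\le1/\theta$, we use brute force. Otherwise we make the following guesses.

1. Guess a data ball $Q$ with $\theta N\le|Q|\le N/2$.
2. Guess the centers and sizes of $O(W(N))$ cut clusters. Remove these sizes from $\Sigma$, and append the centers to $A$ with the sizes as quotas.
3. Guess how each quota, and the remainder of $\Sigma$, is divided between $Q$ and $Y\setminus Q$.

We recurse on both sides and keep the cheapest feasible combination.

Along the guesses that agree with the fixed clustering, $\Sigma$ lists the sizes of the clusters contained in $Y$. Every other cluster $C$ meeting $Y$ appears in $A$ with quota $|C\cap Y|$. By induction, such a call pays no more for $Y$ than the fixed clustering does.

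**Running time.** The values $W(N)$ along a branch sum to $O(W(n))$, so $|A|=O(W(n))$. Step 2 contributes a factor $(mn)^{O(W(n))}$ along the entire branch. At each of the $O(\log n)$ levels, there are $n^{O(W(n))}$ ways to divide the quotas. There are $2^{O(\sqrt N)}$ ways to divide $\Sigma$, by the bound on the number of integer partitions. The product of these factors is the claimed running time.

Finally, suppose that centers must belong to their own clusters. The size-preserving exchanges in (1) and Lemma 6 respect this requirement: new centers are members of their clusters, and retained centers stay in theirs. So the bound on cut clusters still holds. In step 2 we now choose distinct centers from $Y$, remove them from $Y$, and lower their quotas by one. The base case enforces the requirement directly. This proves Theorem 4. ∎

**Remark.** We can afford to try all $2^{O(\sqrt n)}$ multisets of sizes. Theorem 4 therefore covers uniform capacities, lower bounds, equal sizes, uniform opening costs, and outliers (as additional singletons), in any combination.

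It also covers *continuous* balanced or capacitated $k$-Means in $\mathbb R^\delta$ with polynomially bounded integer coordinates. All possible means then lie in an explicit set of size $n^{O(1)}$, and the running time is $2^{n^{1-1/\delta}(\log n)^{O(1)}}$.

## 7 Hardness

We combine the reduction from Dominating Set in [9] with the following construction, which underlies the lower bound of de Berg et al. for induced grid graphs.

**Proposition 15 ([5]).** *For every fixed integer $\delta\ge2$, 3-SAT with $M$ clauses reduces in polynomial time to Dominating Set in a subgraph of the grid $\mathbb Z^\delta$ induced by $O(M^{\delta/(\delta-1)})$ points.*

**Theorem 16.** *Let $\delta\ge2$ be an integer and let $0<\varepsilon<1-1/\delta$. If discrete $k$-Median or $k$-Means in $\mathbb R^\delta$ can be solved in time $2^{O(n^{1-1/\delta-\varepsilon})}L^{O(1)}$, then 3-SAT with $M$ clauses can be solved in time $2^{O(M^{1-\varepsilon})}$.*

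*Proof.* Let $X$ be the point set from Proposition 15, and let $k\le n$ be the budget for the dominating set. A point that is not a center costs at least $1$, with equality exactly when it is served by a grid neighbor. Thus the optimal cost is $n-k$ if and only if there is a dominating set of size at most $k$. Substituting $n=O(M^{\delta/(\delta-1)})$ gives the claim. ∎

The corresponding lower bound for Theorem 2 with $z=2$ is proved in [3, Appendix A].
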